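# Sharp Inertia Thresholds for Residuals and Values of the Inertial Proximal Algorithm with Decreasing Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial proximal algorithm in a Hilbert space, with constant inertia $\alpha\in[0,1[$ and steps satisfying $\rho\lambda_n\le\lambda_{n+1}\le\lambda_n$ for a fixed $\rho\in\,]0,1[$. Khatibzadeh and Ranjbar (2015) proved convergence of the residuals and of the function values under summability conditions on the iterates. We construct examples in $\ell^2$ showing that these conditions cannot be dropped. In the examples there are no errors, $\sum\lambda_n^2=+\infty$, and the iterates converge to a solution along a path of finite length. Nevertheless, the residuals of a maximal monotone operator can be unbounded if $\alpha>\rho/3$, those of a subdifferential if $\alpha>\rho(1+\rho)/(3-\rho)$, and the values of a convex function if $\alpha>\sqrt\rho$. All three thresholds are optimal. Up to and including them, the exact algorithm keeps the classical rates of the proximal point algorithm, provided that a solution exists and $\sum\lambda_n^2=+\infty$ (for convex functions, $\sum\lambda_n=+\infty$). Strictly below them, convergence persists under summable errors that are suitably small relative to the steps.

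**Key Words:** Inertial proximal algorithm, Maximal monotone operator, Subdifferential, Decreasing steps, Lower bound, Counterexample.

**Mathematics Subject Classification:** 47H05, 47J25, 65K10, 90C25.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $(\cdot,\cdot)$ is its inner product and $|\cdot|$ is its norm. Operators are identified with their graphs. An operator $A\subset H\times H$ is monotone if $(y-y',x-x')\ge0$ whenever $[x,y],[x',y']\in A$. It is maximal monotone if it has no proper monotone extension, or equivalently, by Minty's theorem, if $I+A$ is onto. The resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are then nonexpansive maps of $H$. The main example is the subdifferential $\partial\varphi$ of a proper, convex and lower semicontinuous function $\varphi$.

The inexact inertial proximal algorithm with constant inertia $\alpha\in[0,1[$ is

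$$\begin{cases}u_{n+1}=J_{\lambda_{n+1}}\big(u_n+\alpha(u_n-u_{n-1})+e_n\big),& n\ge0,\\ u_{-1},u_0\in H,\end{cases}\tag{1.1}$$

where $\lambda_n>0$ and $e_n\in H$. We call it *exact* if $e_n\equiv0$, and say that it starts *from rest* if $u_{-1}=u_0$. With $d_n=u_n-u_{n-1}$, it is equivalent to

$$d_{n+1}=\alpha d_n+e_n-\lambda_{n+1}v_{n+1},\qquad v_{n+1}\in Au_{n+1}.\tag{1.2}$$

The vector $v_n$ is the *residual*. Put $t_n=\sum_{k=1}^n\lambda_k$. For $\alpha=0$, $e_n\equiv0$ and $A^{-1}(0)\ne\emptyset$, Brézis and Lions [5] proved that $|v_n|=O\big((\sum_{k\le n}\lambda_k^2)^{-1/2}\big)$. If moreover $A=\partial\varphi$, then both $|v_n|$ and $\varphi(u_n)-\min\varphi$ are $O(1/t_n)$; see Güler [9]. These estimates hold for arbitrary positive steps.

The inertial algorithm is due to Alvarez [1] and Alvarez and Attouch [2], who took steps bounded away from zero. Khatibzadeh and Ranjbar [11] allowed the steps to vanish. We keep their labels for the following conditions:

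$$(\Lambda_1)\ \sum\lambda_n=+\infty,\qquad(\Lambda_2)\ \sum\lambda_n^2=+\infty,$$

$$(E_1)\ \sum|e_n|<+\infty,\qquad(E_3)\ \sum\frac{|e_n|^2}{\lambda_{n+1}^2}<+\infty,\qquad(E_5)\ \sum\frac{|e_n|^2}{\lambda_{n+1}}<+\infty,$$

$$(\alpha_3)\ \sum\alpha|d_n|<+\infty,\qquad(\alpha_5)\ \sum\frac{\alpha^2|d_n|^2}{\lambda_{n+1}^2}<+\infty,\qquad(\alpha_7)\ \sum\frac{\alpha^2|d_n|^2}{\lambda_{n+1}}<+\infty.$$

Let $\{u_n\}$ be bounded, and let $(E_1)$ and $(\alpha_3)$ hold. Then $v_n\to0$ under $(\Lambda_2)$, $(E_3)$, $(\alpha_5)$ by [11, Proposition 3.2]. For $A=\partial\varphi$, one has $\varphi(u_n)\to\min\varphi$ under $(\Lambda_1)$, $(E_5)$, $(\alpha_7)$ by [11, Proposition 4.2]. The conditions $(\alpha_5)$ and $(\alpha_7)$ compare the unknown iterates with the next step size, and they have no counterpart in [5, 9].

In this paper we show that they cannot be omitted, however small $\alpha>0$ is. We also determine exactly when they can be replaced by the condition

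$$(\Lambda_\rho)\qquad\rho\lambda_n\le\lambda_{n+1}\le\lambda_n\quad\text{for all }n\ge1,$$

where $0<\rho<1$. Consider the exact algorithm. Each conclusion below holds for all Hilbert spaces, all operators of the given class that have a zero, all starting points and all the indicated steps if and only if $\alpha$ is in the stated range.

| Operators | Steps | Conclusion | Range of $\alpha$ |
|---|---|---|---|
| maximal monotone | $(\Lambda_\rho),(\Lambda_2)$ | $v_n\to0$ | $\alpha\le\rho/3$ |
| subdifferentials | $(\Lambda_\rho),(\Lambda_1)$ | $v_n\to0$ | $\alpha\le\rho(1+\rho)/(3-\rho)$ |
| subdifferentials | $(\Lambda_\rho),(\Lambda_1)$ | $\varphi(u_n)\to\min\varphi$ | $\alpha\le\sqrt\rho$ |

To our knowledge, these thresholds are new. Among later works, Attouch, Chbani and Riahi [3] give sufficient conditions for rates of the values with general inertial and proximal coefficients. The residual estimates of [7] concern fixed point residuals, which here correspond to $\lambda_n|v_n|$ and not to $|v_n|$. The recent inexact extension of the Brézis–Lions theorem in [6] has no inertial term.

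Several of our tools come from earlier work. The estimates in Proposition 2.1 and Theorem 5.1 are of the standard type used in [1, 2, 3]. Orbits that turn slowly through many directions go back to the counterexamples of Baillon [4] and Hundal [10]. Goujaud, Taylor and Dieuleveut [8] prescribe an orbit of the heavy ball method and then fit a convex function to it. The average over future iterates in Theorem 5.2 is in the spirit of the multipliers of Zames and Falb [13]; see also [12].

Section 2 contains the basic estimates. In Section 3 we prove exponential lower bounds in finite dimensional spaces of growing dimension, and combine them into the counterexamples of Theorem 3.4, our main result. Section 4 shows that the first threshold is optimal, and Section 5 does the same for the other two.

We shall use two elementary lemmas. The first is classical.

**Lemma 1.1.** *Let $b_n>0$ and $c_n\ge0$ satisfy $\sum b_n=+\infty$ and $\sum b_nc_n<+\infty$.*

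*(a) If $c_{n+1}\le c_n+\varepsilon_n$, where $\varepsilon_n\geq 0$ and $\sum\varepsilon_n<+\infty$, then $c_n\to0$.*

*(b) If $\{c_n\}$ is nonincreasing, then $c_n\sum_{k\le n}b_k\to0$.*

*Proof.* In (a), the sequence $\{c_n\}$ converges and its lower limit is $0$. In (b), for $m\le n$ we have $c_n\sum_{k\le n}b_k\le c_n\sum_{k<m}b_k+\sum_{k\ge m}b_kc_k$. Let $n\to\infty$, using (a), and then let $m\to\infty$. $\square$

**Lemma 1.2.** *For all $x,y,x',y'\in H$,*

$$|x|^2+|x-y|^2-|x'|^2-|x'-y'|^2\le2(x-x',y)+2|x-y|^2-\tfrac12|y-y'|^2.$$

*Proof.* The right side minus the left side equals $\frac12|2(x'-y')-(y-y')|^2$. $\square$

**Notation 1.3.** We always assume $0<\rho<1$ and $0\le\alpha<1$. We put $\beta=\alpha/(1-\alpha)$ and

$$\mu_0=0,\qquad\mu_n=\alpha\mu_{n-1}+\lambda_n\quad(n\ge1).$$

When $\alpha<\rho$, we put $a=\alpha/\rho$ and $\Gamma=a/(1-a)$. Then

$$\alpha\le\frac\rho3\iff2\Gamma\le1,\qquad\quad\alpha\le\frac{\rho(1+\rho)}{3-\rho}\iff2\Gamma\le\frac{1+\rho}{1-\rho},\tag{1.3}$$

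and the same equivalences hold with strict inequalities. If $A=\partial\varphi$ has a zero, we write $f_n=\varphi(u_n)-\min\varphi$, which is finite for $n\ge1$. The letter $C$ denotes constants independent of $n$.

## 2 Boundedness of the Sequence and Basic Estimates

This section collects the estimates needed both for the examples and for the convergence theorems. Given $p\in A^{-1}(0)$, set $z_n=u_n-p+\beta d_n$. By (1.2),

$$\begin{gathered}(1-\alpha)(z_{n+1}-z_n)=d_{n+1}-\alpha d_n=e_n-\lambda_{n+1}v_{n+1},\\ u_n-p=\alpha(u_{n-1}-p)+(1-\alpha)z_n.\end{gathered}\tag{2.1}$$

**Proposition 2.1.** *Let $\{u_n\}$ be given by (1.1), and assume $A^{-1}(0)\ne\emptyset$ and $(E_1)$.*

*(a) If $\alpha<1/3$, then $\{u_n\}$ is bounded and $\sum|d_n|^2<+\infty$.*

*(b) If $A=\partial\varphi$ and $\{\lambda_n\}$ is nonincreasing, then the same is true for every $\alpha<1$, and $\sum\lambda_nf_n<+\infty$.*

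*Proof.* (a) Put $Z_n=|z_n|^2+\beta^2|d_n|^2$, so that $|u_n-p|\le\sqrt{2Z_n}$. Apply Lemma 1.2 with $x=z_{n+1}$, $y=u_{n+1}-p$, $x'=z_n$, $y'=u_n-p$. By (2.1) and $(v_{n+1},u_{n+1}-p)\ge0$,

$$Z_{n+1}+\big(\tfrac12-2\beta^2\big)|d_{n+1}|^2\le Z_n+C|e_n|\sqrt{Z_{n+1}}.$$

Since $\beta<1/2$, this gives $\sqrt{Z_{n+1}}\le\sqrt{Z_n}+C|e_n|$. Hence $\{Z_n\}$ is bounded, and summing the displayed inequality proves (a).

(b) The subdifferential inequality gives $(v_{n+1},z_{n+1})\ge f_{n+1}+\beta(f_{n+1}-f_n)$. Put $L_n=\frac{1-\alpha}2|z_n|^2+\beta\lambda_nf_n$. Taking the inner product of the first line of (2.1) with $z_{n+1}$ and using $\lambda_{n+1}\le\lambda_n$, we get, for $n\ge1$,

$$L_{n+1}+\lambda_{n+1}f_{n+1}+\tfrac{1-\alpha}2|z_{n+1}-z_n|^2\le L_n+|e_n||z_{n+1}|.\tag{2.2}$$

As in (a), $\{L_n\}$ is bounded. Therefore $\sum\lambda_nf_n$ and $\sum|z_{n+1}-z_n|^2$ are finite. By (2.1), $\{u_n\}$ is bounded and $|d_{n+1}|^2\le\alpha|d_n|^2+(1-\alpha)|z_{n+1}-z_n|^2$. Thus $\sum|d_n|^2<+\infty$. $\square$

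The next lemma expresses the residual through a normalized velocity. For $n\ge1$, let

$$y_n=-\frac{d_n}{\mu_n},\qquad\gamma_n=\frac{\alpha\mu_{n-1}}{\lambda_n}=\frac{\mu_n}{\lambda_n}-1,\qquad h_n=\frac{e_{n-1}}{\lambda_n}.$$

Note that $\lambda_n|y_n|\le|d_n|$, and that $(E_3)$ means $\sum|h_n|^2<+\infty$.

**Lemma 2.2.** *Suppose that $\alpha<\rho$ and $\lambda_{n+1}\ge\rho\lambda_n$ for all $n\ge1$. Then*

$$\mu_{n+1}\ge\rho\mu_n,\qquad0\le\gamma_n\le\Gamma,\qquad\gamma_{n+1}\le a(1+\gamma_n)\qquad(n\ge1),\tag{2.3}$$

$$v_n=y_n+\gamma_n(y_n-y_{n-1})+h_n\qquad(n\ge2).\tag{2.4}$$

*Proof.* The first inequality follows by induction from the recursion for $\mu_n$. The identity $\gamma_{n+1}=\alpha(\lambda_n/\lambda_{n+1})(1+\gamma_n)$ gives the third. The second follows from the third, because $\gamma_1=0$ and $a(1+\Gamma)=\Gamma$. Finally, (1.2) reads $\lambda_nv_n=\mu_ny_n-\alpha\mu_{n-1}y_{n-1}+e_{n-1}$, which is (2.4). $\square$

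## 3 Lower Bounds and Counterexamples

The examples rest on a self-similar solution of (1.2) for the steps $\rho^n$. Its points tend to the origin while their direction turns slowly, and its residuals grow exponentially.

Assume that $\rho/3<\alpha<\rho$, and put

$$q=(\rho^{-1}-1)(1-a)>0,\qquad b_0=\frac2{1-\rho}-2\Gamma.$$

We speak of the *convex case* when also $\alpha>\rho(1+\rho)/(3-\rho)$. By (1.3), $b_0<\frac{1+\rho}{1-\rho}$, and $b_0<1$ in the convex case. Fix $b$ such that

$$\max\{0,b_0\}<b<\frac{1+\rho}{1-\rho},\qquad\text{with }b<1\text{ in the convex case},$$

and put $\omega=b-b_0>0$.

For $\delta>0$, choose unit vectors $\xi_n$, $n\in\mathbb Z$, with $(\xi_n,\xi_m)=e^{-\delta(n-m)^2}$. The normalized functions $s\mapsto e^{-2\delta(s-n)^2}$ in $L^2(\mathbb R)$ have this property. Let $\zeta=e^{\omega\delta}>1$ and $\kappa=\rho\zeta^2$, and define

$$X_n=(\rho\zeta)^n\xi_n,\qquad D_n=X_n-X_{n-1},\qquad V_n=\rho^{-n}(\alpha D_{n-1}-D_n).\tag{3.1}$$

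Then $|D_n|=(\rho\zeta)^n|D_0|$ and $|V_n|=\zeta^n|V_0|$. A direct computation gives

$$(V_n,X_m)=\kappa^m\chi(m-n),\tag{3.2}$$

where, for $k\in\mathbb R$,

$$\chi(k)=-G(k)+\frac{1+\alpha}\rho G(k+1)-\frac\alpha{\rho^2}G(k+2),\qquad G(k)=e^{-\delta(k^2+\omega k)}.$$

The coefficients satisfy

$$-1+\frac{1+\alpha}\rho-\frac\alpha{\rho^2}=q,\qquad\frac{1+\alpha}\rho-\frac{2\alpha}{\rho^2}=\frac{qb_0}2.\tag{3.3}$$

The function $G(k)=e^{\delta\omega^2/4}e^{-\delta(k+\omega/2)^2}$ has Lipschitz constant $O(\sqrt\delta)$. Hence, as $\delta\to0$, uniformly in $k$,

$$0<G(k)\le1+o(1),\qquad G(k-1)=G(k)+o(1),\qquad\chi(k)=qG(k)+o(1).\tag{3.4}$$

**Lemma 3.1.** *For all sufficiently small $\delta>0$ and all integers $m\ne n$,*

$$(V_m-V_n,X_m-X_n)>0.\tag{3.5}$$

*In the convex case, moreover,*

$$(V_n,X_m)<(V_m,X_m).\tag{3.6}$$

*Proof.* For each fixed $k$, Taylor's formula and (3.3) give

$$\chi(0)-\chi(k)=\delta q(k^2+bk)+O(\delta^2).\tag{3.7}$$

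To treat all $k$ at once, write

$$\chi(k)=G(k)\,Q\big(e^{-\delta(2k+1+\omega)}\big),\qquad Q(r)=-1+\frac{1+\alpha}\rho r-\frac{\alpha e^{-2\delta}}{\rho^2}r^2.$$

The polynomial $Q$ has two positive roots $r_1<r_2$, so it is a positive multiple of $(r-r_1)(r_2-r)$. The functions $\log(e^s-r_1)$ and $\log(r_2-e^s)$ are concave in $s$, and $\log G$ is concave. Thus $\{k\in\mathbb R:\chi(k)>0\}$ is an interval on which $\log\chi$ is concave. For small $\delta$ we have $\chi(0)>0$, and so $\{k:\chi(k)\ge\chi(0)\}$ is an interval containing $0$.

Let $k_0$ be the least integer greater than $b$. By (3.7), for small $\delta$ this last interval contains neither $k_0$ nor $-k_0$. Therefore

$$\chi(k)<\chi(0)\quad\text{whenever }|k|\ge k_0.\tag{3.8}$$

In the convex case $k_0=1$, and (3.6) follows from (3.2).

For (3.5), let $k=m-n\ge1$. By (3.2),

$$\kappa^{-n}(V_m-V_n,X_m-X_n)=\chi(0)-\chi(-k)+\kappa^k\big(\chi(0)-\chi(k)\big).$$

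This is positive for $k\ge k_0$, by (3.8). For each of the finitely many remaining $k$, it equals

$$\delta qk(1-\rho^k)\Big(k\,\frac{1+\rho^k}{1-\rho^k}-b\Big)+O(\delta^2),$$

by (3.7). Now $k\frac{1+\rho^k}{1-\rho^k}=k\coth(\frac k2\log\frac1\rho)$ increases with $k$, and it exceeds $b$ at $k=1$. So the expression is positive for small $\delta$. $\square$

We next show that this orbit can be entered from rest and can be left after any number of steps.

A *stem* is a finite positive sequence $\lambda_1,\dots,\lambda_M$, $M\ge2$, that obeys the inequalities in $(\Lambda_\rho)$ and has $\lambda_M=\lambda_{M-1}$. An *$N$-continuation* of the stem is an infinite sequence that begins with it, satisfies $(\Lambda_\rho)$, and has $\lambda_{M+n}=\rho^n\lambda_M$ for $1\le n\le N$.

For $s>0$, *scaling by $s$* means replacing $A$ by $sA(\cdot/s)$, the starting point $u_0$ by $su_0$, and $\varphi$ by $s^2\varphi(\cdot/s)$. For the exact algorithm from rest, this multiplies iterates and residuals by $s$, and values by $s^2$.

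**Proposition 3.2.** *Let $\rho/3<\alpha<\rho$. There is $\zeta=\zeta(\alpha,\rho)>1$, and for each stem there is $c>0$, with the following property. For every $N\ge1$ there are a maximal monotone operator $A$ on a finite dimensional space, with $0\in A0$, and a point $u_0$, such that for every $N$-continuation the exact algorithm from rest at $u_0$ satisfies*

$$|u_0|+\sum_{n\ge1}|d_n|\le1,\qquad\operatorname{dist}(0,Au_{M+N})\ge c\,\zeta^N.$$

*In the convex case one can take $A=\partial\varphi$, where $\varphi$ is a maximum of finitely many affine functions and $\varphi(0)=0$.*

*Proof.* Dividing the steps by a constant and multiplying the operator by it leaves the iterates unchanged. So we may assume $\lambda_M=1$. We work in the span of $\xi_{-2},\dots,\xi_N$.

*Step 1. The orbit.* Put $V_*=-D_0/\mu_M$ and $u_{-1}=u_0=X_0+(\mu_1+\dots+\mu_M)V_*$. Define

$$\begin{aligned}u_n&=X_0+\Big(\sum_{k=n+1}^M\mu_k\Big)V_*,&v_n&=V_*&&(1\le n\le M),\\u_{M+n}&=X_n,&v_{M+n}&=V_n&&(1\le n\le N),\\u_{M+N+n}&=X_N+(\alpha+\dots+\alpha^n)D_N,&v_{M+N+n}&=0&&(n\ge1).\end{aligned}$$

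We have $d_n=-\mu_nV_*$ for $0\le n\le M$, and in particular $d_M=D_0$. Together with (3.1), this shows that $d_{n+1}=\alpha d_n-\lambda_{n+1}v_{n+1}$ for all $n\ge0$ and every $N$-continuation. It remains to find $A$ with $v_n\in Au_n$.

The first part of the orbit lies on the segment $I$ joining $X_0$ to $u_0$. The points of $I$ have the form $X_0-tD_0$ with $t\ge0$. The last part lies on the segment

$$S=\{X_N+tD_N:\alpha\le t\le\beta\}.$$

*Step 2. Four inequalities.* Put $\eta=1-a+\alpha\in\,]0,1[$ and $q_1=q(1+\eta)/2$. We claim that for small $\delta$, depending neither on $N$ nor on the stem,

$$\kappa<1\quad\text{and}\quad\chi(0)>q_1,\tag{3.9}$$

$$(V_*-V_n,-D_0)>0\qquad(0\le n\le N),\tag{3.10}$$

$$(V_*-V_0,X_0-x)>0\qquad(x\in\{X_1,\dots,X_N\}\cup S),\tag{3.11}$$

$$(V_n,x)<q_1\kappa^N\qquad(0\le n\le N,\ x\in S).\tag{3.12}$$

All terms $o(1)$ below tend to zero with $\delta$, uniformly in $n$, $N$, $t\in[\alpha,\beta]$ and the stem. Since $\kappa\to\rho$ and $\chi(0)\to q$, (3.9) holds.

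As $\lambda_M=\lambda_{M-1}=1$, Lemma 2.2 gives

$$1\le\mu_M=1+\alpha(1+\gamma_{M-1})\le\frac\eta{1-a}.$$

Thus $\sigma=1/((1-a)\mu_M)$ satisfies $1<1/\eta\le\sigma\le1/(1-a)$. In norm,

$$-D_0=(\rho^{-1}-1)\xi_0+o(1),\qquad V_0=q\xi_0+o(1),\qquad V_*=\sigma q\xi_0+o(1).$$

Hence $(V_*,-D_0)=\sigma q(\rho^{-1}-1)+o(1)$. On the other hand, by (3.2) and (3.4),

$$(V_n,-D_0)=\kappa^{-1}\chi(-n-1)-\chi(-n)\le q(\rho^{-1}-1)+o(1).$$

This proves (3.10).

For $t\in[\alpha,\beta]$ we have

$$0<\frac{1-a}{1-\alpha}\le1-t(\rho^{-1}-1)\le\eta.$$

So $|X_N+tD_N|=(\rho\zeta)^N|X_0+tD_0|\le(\rho\zeta)^N(\eta+o(1))$. Every point $x$ in (3.11) therefore has $|x|\le\rho+o(1)$, and

$$(V_*-V_0,X_0-x)\ge(\sigma-1)q(1-\rho)+o(1).$$

This proves (3.11). Finally, (3.12) follows from

$$\begin{aligned}\kappa^{-N}(V_n,X_N+tD_N)&=(1+t)\chi(N-n)-t\kappa^{-1}\chi(N-n-1)\\&=qG(N-n)\big(1-t(\rho^{-1}-1)\big)+o(1)\le q\eta+o(1).\end{aligned}$$

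We now fix $\delta$ so that (3.9)–(3.12) and Lemma 3.1 hold. Observe that

$$(V_m,X_m)=\kappa^m\chi(0)>q_1\kappa^N\qquad(0\le m\le N).\tag{3.13}$$

*Step 3. The operator.* Consider the compact sets

$$I\times\{V_*\},\qquad\{[X_m,V_m]\}\quad(1\le m\le N),\qquad S\times\{0\}.$$

The monotonicity inequality is strict between any two of them. Indeed, for $t\ge0$ and $1\le m\le N$, inequalities (3.10), (3.11) and (3.5) give

$$(V_*-V_m,X_0-tD_0-X_m)\ge(V_*-V_0,X_0-X_m)+(V_0-V_m,X_0-X_m)>0.$$

For $x\in S$ and $0\le m\le N$, inequalities (3.12) and (3.13) give $(V_m,X_m-x)>0$. Using this with $m=0$, together with (3.11), we also get

$$(V_*,X_0-tD_0-x)\ge(V_*,X_0-x)>(V_0,X_0-x)>0.$$

By compactness, the union of these sets remains monotone when we add $B\times\{V_N\}$, where $B$ is a sufficiently small ball centered at $X_N$. Let $A$ be a maximal monotone extension of the enlarged union. If $v\in AX_N$, then $(v-V_N,X_N-x)\ge0$ for all $x\in B$. Hence $AX_N=\{V_N\}$.

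*Step 4. The convex case.* Here we take instead $A=\partial\varphi$, where

$$\varphi(x)=\max\big\{\ell(x),\,(V_1,x),\dots,(V_N,x),\,q_1\kappa^N\big\},\qquad\ell(x)=(V_0,X_0)+(V_*,x-X_0).$$

On $I$ the maximum is attained by $\ell$, by (3.6), (3.10), (3.13) and $(V_*,-D_0)\ge0$. At the points of $\{X_1,\dots,X_N\}\cup S$, inequality (3.11) says that $\ell(x)<(V_0,x)$. Thus on $S$ the maximum is attained by the constant, by (3.12). At $X_m$, $1\le m\le N$, it is attained only by $(V_m,\cdot)$, by (3.6) and (3.13). So again $v_n\in Au_n$ for all $n\geq 1$, and $AX_N=\{V_N\}$.

*Step 5. Normalization.* Since $\rho\zeta<1$, the length of the orbit satisfies

$$\sum_{n\ge1}|d_n|\le|V_*|\sum_{k=1}^M\mu_k+\frac{|D_0|}{1-\rho\zeta}+\beta|D_0|=:R,$$

and $R$ does not depend on $N$. Move the origin to the limit $X_N+\beta D_N\in S$, which is a zero of $A$. In the convex case, subtract from $\varphi$ its minimum. Now $|u_0|\le R$. Scaling by $1/(2R)$ completes the proof, because $|V_N|=\zeta^N|V_0|\ge q_1\zeta^N$. $\square$

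For the function values a one dimensional construction is enough.

**Proposition 3.3.** *Let $\alpha>\sqrt\rho$. For each stem there is $c>0$ with the following property. For every sufficiently large $N$ there are a convex function $\varphi:\mathbb R\to[0,+\infty[$, with $\varphi(0)=0$, and a point $u_0$, such that for every $N$-continuation the exact algorithm from rest at $u_0$ satisfies*

$$|u_0|+\sum_{n\ge1}|d_n|\le1,\qquad\varphi(u_{M+N})\ge c\,(\alpha^2/\rho)^N.$$

*Proof.* Assume again that $\lambda_M=1$. Take $N\ge2$ so large that $r:=\beta\alpha^{N-1}<\alpha$. Let $p=\alpha+\dots+\alpha^{N-1}$ and

$$\varphi(x)=\max\Big\{-\frac x{\mu_M},\ 0,\ \frac{\alpha^N}{2\rho^N}(x-p)\Big\},\qquad u_{-1}=u_0=-\frac{\mu_1+\dots+\mu_M}{\mu_M}.$$

By (1.2), $d_n=\mu_n/\mu_M$ for $n\le M$, so $u_M=0$ and $d_M=1$. The next $N-1$ residuals vanish. At the index $m=M+N-1$ we thus have $u_m=p$ and $d_m=\alpha^{N-1}$. The following iterate is $u_{M+N}=p+\alpha^N/2$, and

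$$\varphi(u_{M+N})=\tfrac14(\alpha^2/\rho)^N.$$

To bound the remaining length, apply (2.2) with the minimizer $p$. Since $f_m=0$ and $z_m=r$, we get $|z_n|\le r$ for $n\ge m$. By (2.1), $|u_n-p|\le r<p$ for these $n$. Hence $u_n>0$ and $v_n\ge0$, so $\{z_n\}_{n\ge m}$ is nonincreasing and has total variation at most $2r$. Using (2.1) once more,

$$\sum_{n>m}|d_n|\le\beta|d_m|+2r=3r<3.$$

Thus $|u_0|+\sum|d_n|$ is bounded independently of $N$ and of the continuation. A scaling gives the result. $\square$

**Theorem 3.4.** *Let $\alpha,\rho\in\,]0,1[$. In each of the three cases below there are a maximal monotone operator $A$ on $\ell^2$, steps satisfying $(\Lambda_\rho)$ and $(\Lambda_2)$, and a sequence $\{u_n\}$ generated by the exact algorithm from rest, such that $\sum|d_n|<+\infty$, $\{u_n\}$ converges strongly to a zero of $A$, and the stated conclusion holds.*

*(a) If $\alpha>\rho/3$, then $\limsup_n\operatorname{dist}(0,Au_n)=+\infty$.*

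*(b) If $\alpha>\rho(1+\rho)/(3-\rho)$, then $A=\partial\varphi$ and $\limsup_n\operatorname{dist}(0,\partial\varphi(u_n))=+\infty$.*

*(c) If $\alpha>\sqrt\rho$, then $A=\partial\varphi$ and $\limsup_n\varphi(u_n)=+\infty$.*

*Proof.* In (a) and (b) we may assume $\alpha<\rho$. Otherwise, choose $\rho'\in\,]\alpha,1[$ so close to $\alpha$ that $\rho'(1+\rho')/(3-\rho')<\alpha$. Since $(\Lambda_{\rho'})$ implies $(\Lambda_\rho)$, we can replace $\rho$ by $\rho'$.

We construct the steps in stages, beginning with $\lambda_1=1$. At stage $j\ge1$, repeat the last step until the squares of the newly added steps sum to at least $1$. This produces a stem, of length $M_j$. Apply Proposition 3.2 in cases (a) and (b), and Proposition 3.3 in case (c), with $N=N_j$ so large that the lower bound is at least $8^j$. Append the steps $\rho^n\lambda_{M_j}$, $1\le n\le N_j$.

The resulting infinite sequence satisfies $(\Lambda_\rho)$ and $(\Lambda_2)$, and it is an $N_j$-continuation of the $j$-th stem for every $j$. Scale the $j$-th example by $2^{-j}$. We obtain an operator $A_j$ on a finite dimensional space $H_j$, with $0\in A_j0$, and an orbit $\{u_n^j\}$ with

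$$|u_0^j|+\sum_n|u_n^j-u_{n-1}^j|\le2^{-j}.\tag{3.14}$$

At $n=M_j+N_j$ we have $\operatorname{dist}(0,A_ju_n^j)\ge2^j$ in cases (a) and (b), and $\varphi_j(u_n^j)\ge2^j$ in case (c).

Let $H=\bigoplus_jH_j$, which is isometric to $\ell^2$, and put

$$A=\{[x,y]\in H\times H:\ y^j\in A_jx^j\text{ for all }j\}.$$

This operator is monotone. The resolvents of the $A_j$ are nonexpansive and fix $0$, so applying them coordinatewise maps $H$ into $H$. Hence $A$ is maximal monotone, and its resolvents act coordinatewise.

In (b) and (c), $A_j=\partial\varphi_j$ with $\varphi_j\ge\varphi_j(0)=0$. Then $\varphi(x)=\sum_j\varphi_j(x^j)$ is proper, convex and lower semicontinuous. Summing the subdifferential inequalities gives $A\subset\partial\varphi$, and maximality gives $A=\partial\varphi$.

By (3.14), $u_n=(u_n^j)_j$ belongs to $H$, and $\{u_n\}$ is an exact orbit from rest with $\sum|d_n|\le1$. So it converges strongly to some $p$. By (1.2), $\sum\lambda_n|v_n|<+\infty$, and hence $\liminf|v_n|=0$. The graph of $A$ is closed, so $0\in Ap$. Finally, the $j$-th coordinate at $n=M_j+N_j$ gives (a), (b) and (c). $\square$

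**Remark 3.5.** These sequences are bounded and satisfy $(\Lambda_1)$, $(\Lambda_2)$, $(\alpha_3)$ and every error condition of [11]. Thus $(\alpha_5)$ cannot be deleted from Lemma 3.1 or Proposition 3.2 of [11], even for subdifferentials, and $(\alpha_7)$ cannot be deleted from Proposition 4.2 of [11]. This applies to every $\alpha\in\,]0,1[$, since one may take $\rho<\alpha^2$. The failure concerns residuals and values only, as the iterates in the examples converge.

**Remark 3.6.** Linear operators do not reveal the two thresholds for the residuals. If $A$ is linear and single valued and $e_n\equiv0$, then $A$ commutes with its resolvents on its domain, so $\{v_n\}$ itself satisfies the recursion (1.1) for $n\ge2$. By Proposition 2.1, $\{v_n\}$ is then bounded whenever $\alpha<1/3$. If $A$ is also a subdifferential and the steps are nonincreasing, it is bounded for every $\alpha<1$.

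## 4 Convergence of the Residuals

We now show that the range in Theorem 3.4(a) cannot be enlarged. Without inertia and errors, $|v_n|$ is nonincreasing. With inertia, the quantity $|v_n|^2+|v_n-y_n|^2$ takes over this role.

**Theorem 4.1.** *Let $A$ be maximal monotone with $A^{-1}(0)\ne\emptyset$, and let $\{u_n\}$ be given by (1.1). Assume $(\Lambda_2)$, and that $\lambda_{n+1}\ge\rho\lambda_n$ for all $n\geq 1$.*

*(a) If $\alpha\le\rho/3$ and $e_n\equiv0$, then $|v_n|=o\big((\sum_{k\le n}\lambda_k^2)^{-1/2}\big)$.*

*(b) If $\alpha<\rho/3$ and $(E_1)$, $(E_3)$ hold, then $v_n\to0$.*

*Proof.* Put $K_n=|v_n|^2+|v_n-y_n|^2$. For $n\ge2$, monotonicity gives $(v_n-v_{n-1},y_n)\le0$. Apply Lemma 1.2 with $x=v_n$, $y=y_n$, $x'=v_{n-1}$, $y'=y_{n-1}$. By Lemma 2.2,

$$K_n-K_{n-1}\le2\big(\Gamma|y_n-y_{n-1}|+|h_n|\big)^2-\tfrac12|y_n-y_{n-1}|^2.$$

In case (a), $\Gamma\le1/2$ and $h_n=0$, so $\{K_n\}$ is nonincreasing. In case (b), $\Gamma<1/2$, and Young's inequality gives $K_n\le K_{n-1}+C|h_n|^2$.

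We have $\lambda_n|y_n|\le|d_n|$ and $\lambda_n|v_n|\le|d_n|+|d_{n-1}|+|e_{n-1}|$. Since $\alpha<1/3$, Proposition 2.1(a) yields $\sum\lambda_n^2K_n<+\infty$. Both assertions follow from Lemma 1.1. $\square$

## 5 Subdifferential Case

In this section $A=\partial\varphi$, and we prove that the ranges in parts (b) and (c) of Theorem 3.4 are optimal. We begin with the values, since the estimates for them are needed for the residuals.

**Theorem 5.1.** *Let $A=\partial\varphi$ have a zero, and let $\{u_n\}$ be given by (1.1). Assume $(\Lambda_1)$ and $(\Lambda_\rho)$.*

*(a) If $\alpha\le\sqrt\rho$ and $e_n\equiv0$, then $f_n=o(1/t_n)$. If moreover $\alpha<\sqrt\rho$, then $\sum t_n|d_n|^2/\lambda_n<+\infty$.*

*(b) If $\alpha<\sqrt\rho$ and $(E_1)$, $(E_5)$ hold, then $f_n\to0$ and $\sum|d_n|^2/\lambda_n<+\infty$.*

*Proof.* Put $F_n=f_n+|d_n|^2/(2\lambda_n)$. By Proposition 2.1(b), $\sum\lambda_nF_n<+\infty$. The subdifferential inequality and (1.2) give

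$$f_{n+1}-f_n\le(v_{n+1},d_{n+1})\le\frac{|\alpha d_n+e_n|^2-|d_{n+1}|^2}{2\lambda_{n+1}}.\tag{5.1}$$

In case (a), it follows that

$$F_{n+1}+\Big(1-\frac{\alpha^2}\rho\Big)\frac{|d_n|^2}{2\lambda_n}\le F_n.$$

So $F_n=o(1/t_n)$ by Lemma 1.1. The second assertion follows from $\sum_{n\le k}t_n(F_n-F_{n+1})\le\sum_{n\le k}\lambda_nF_n$.

In case (b), (5.1) and Young's inequality give, for some $c>0$,

$$F_{n+1}+c\,\frac{|d_n|^2}{\lambda_n}\le F_n+C\,\frac{|e_n|^2}{\lambda_{n+1}}.$$

Lemma 1.1 and summation complete the proof. $\square$

The proof of Theorem 4.1 compares only consecutive residuals. To pass from $\rho/3$ to the larger threshold, we compare each iterate with all the later ones.

**Theorem 5.2.** *Let $A=\partial\varphi$ have a zero, and let $\{u_n\}$ be given by (1.1). Assume $(\Lambda_1)$ and $(\Lambda_\rho)$.*

*(a) If $\alpha\le\rho(1+\rho)/(3-\rho)$ and $e_n\equiv0$, then $|v_n|=o(1/t_n)$.*

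*(b) If $\alpha<\rho(1+\rho)/(3-\rho)$ and $(E_1)$, $(E_3)$ hold, then $v_n\to0$.*

*Proof.* We have $\alpha<\rho<\sqrt\rho$. Also $(E_3)$ implies $(E_5)$, because the steps are bounded. By Proposition 2.1 and Theorem 5.1, the sequences $\{u_n\}$ and $\{f_n\}$ are bounded, and

$$\sum\lambda_n|y_n|^2<+\infty,\qquad\text{and in case (a)}\quad\sum t_n\lambda_n|y_n|^2<+\infty.\tag{5.2}$$

*Step 1. Averages over the future.* For a scalar or vector sequence $\{c_n\}$, write

$$\bar c_n=(1-\rho)\sum_{m>n}\rho^{m-n-1}c_m,\qquad\text{so that}\qquad\bar c_{n-1}-\bar c_n=(1-\rho)(c_n-\bar c_n),\tag{5.3}$$

whenever the series converges. Since $\lambda_m\ge\lambda_1\rho^{m-1}$, (5.2) shows that it converges for $\{|y_n|^2\}$, and hence for $\{y_n\}$.

Let $s_n=(f_{n-1}-f_n)/\mu_n$ for $n\ge2$. We claim that $\bar s_n$ exists for $n\ge1$, and that

$$s_n\ge(v_n,y_n)\quad(n\ge2),\qquad\bar s_n\le(v_n,\bar y_n)\quad(n\ge1).\tag{5.4}$$

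The first inequality is the subdifferential inequality at $u_n$. For the second, fix $n$ and put

$$B_m=f_m-f_n-(v_n,u_m-u_n),\qquad\pi_m=\frac{(1-\rho)\rho^{m-n-1}}{\mu_m}.$$

The sequence $\{B_m\}_{m\ge n}$ is nonnegative and bounded, $B_n=0$, and $B_m-B_{m-1}=\mu_m\big((v_n,y_m)-s_m\big)$. By (2.3), $\{\pi_m\}$ is nonincreasing. Its limit is $0$, since otherwise $\lambda_m\le\mu_m=O(\rho^m)$, contrary to $(\Lambda_1)$. Summation by parts now gives the convergence of the series, and

$$(v_n,\bar y_n)-\bar s_n=\sum_{m>n}\pi_m(B_m-B_{m-1})=\sum_{m>n}(\pi_m-\pi_{m+1})B_m\ge0.$$

*Step 2. A Lyapunov sequence.* For $n\ge1$, define

$$x_n=y_n-\bar y_n,\qquad P_n=\bar s_n-\tfrac12|\bar y_n|^2,\qquad W_n=P_n+\tfrac{1-\rho}2\gamma_{n+1}|x_n|^2.$$

Let $n\ge2$. By (5.3), $\bar y_{n-1}=\bar y_n+(1-\rho)x_n$, and so $y_n-y_{n-1}=\rho x_n-x_{n-1}$. By (5.4), $s_n-\bar s_n\ge(v_n,x_n)$. Using (5.3) and then (2.4), we obtain

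$$\begin{aligned}\frac{P_{n-1}-P_n}{1-\rho}&\ge(v_n-\bar y_n,x_n)-\tfrac{1-\rho}2|x_n|^2\\&=\Big(\frac{1+\rho}2+\rho\gamma_n\Big)|x_n|^2-\gamma_n(x_{n-1},x_n)+(h_n,x_n).\end{aligned}$$

Since $2(x_{n-1},x_n)\le|x_{n-1}|^2+|x_n|^2$ and $\gamma_{n+1}\le a(1+\gamma_n)$, it follows that

$$\frac{W_{n-1}-W_n}{1-\rho}\ge\tfrac12\big[1+\rho+(2\rho-1)\gamma_n-a(1+\gamma_n)\big]|x_n|^2+(h_n,x_n).$$

The bracket is an affine function of $\gamma_n\in[0,\Gamma]$. At $0$ it equals $1+\rho-a>0$, and at $\Gamma$ it equals $1+\rho-2(1-\rho)\Gamma$. By (1.3), it is therefore nonnegative in case (a), and bounded below by a positive constant in case (b). In both cases,

$$W_n\le W_{n-1}+C|h_n|^2,\tag{5.5}$$

where $h_n=0$ in case (a). The same inequality holds for $W_n^+=\max\{W_n,0\}$.

*Step 3. Decay of $W_n^+$.* By (5.4) and $(1-\rho)\Gamma\le(1+\rho)/2$,

$$W_n\le\tfrac12|v_n|^2-\tfrac12|v_n-\bar y_n|^2+\tfrac{1+\rho}4|x_n|^2.$$

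Here $x_n=(v_n-\bar y_n)+(y_n-v_n)$ and $(1+\rho)/4<1/2$. Young's inequality and (2.4) give

$$W_n^+\le\tfrac12|v_n|^2+C|y_n-v_n|^2\le C\big(|y_n|^2+|y_{n-1}|^2+|h_n|^2\big).$$

The steps are nonincreasing, so (5.2) yields $\sum\lambda_nW_n^+<+\infty$. By (5.5) and Lemma 1.1(a), $W_n^+\to0$.

In case (a), we also have $\sum t_n\lambda_nW_n^+<+\infty$, because $t_n\lambda_n\le2t_{n-1}\lambda_{n-1}$ for $n\ge2$. As $\sum_{k\le n}t_k\lambda_k\ge t_n^2/2$, Lemma 1.1(b) gives $t_n^2W_n^+\to0$.

*Step 4. Return to the residuals.* Put $Y_m=\frac12(1+\gamma_m)|y_m|^2$. The averages $\bar Y_n$ exist because $\gamma_m\le\Gamma$. By (5.4), (2.4) and (2.3), for $m\ge2$,

$$\begin{aligned}s_m-\tfrac12|y_m|^2&\ge\tfrac12(1+\gamma_m)|y_m|^2-\tfrac12\gamma_m|y_{m-1}|^2+(h_m,y_m)\\&\ge\tfrac{1+a}2Y_m-aY_{m-1}-C|h_m|^2.\end{aligned}$$

Average this inequality over $m>n$ with the weights in (5.3). By convexity of $|\cdot|^2$, the average of the left side is at most $P_n$, and $P_n\le W_n^+$. Hence

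$$\bar Y_n\le\frac{2a}{1+a}\,\bar Y_{n-1}+2W_n^++C\sup_{m>n}|h_m|^2.\tag{5.6}$$

Since $2a/(1+a)<1$, we conclude that $\bar Y_n\to0$. In case (a), multiply (5.6) by $t_n^2$. As $t_n/t_{n-1}\to1$, the same argument gives $t_n^2\bar Y_n\to0$. Finally, $|y_{n+1}|^2\le2\bar Y_n/(1-\rho)$, and (2.4) yields both assertions. $\square$

**Remark 5.3.** Suppose that the steps are nonincreasing and $\lambda_{n+1}/\lambda_n\to1$. Then $(\Lambda_\rho)$ holds from some index on, for every $\rho<1$. Under their remaining hypotheses, Theorem 4.1 therefore applies to every $\alpha<1/3$, and Theorems 5.1 and 5.2 apply to every $\alpha<1$. No summability condition on the iterates is needed.

**Remark 5.4.** Theorems 3.4, 4.1, 5.1 and 5.2 together prove the three equivalences stated in the introduction. They concern constant inertia and the class of all Hilbert spaces. We have not determined the thresholds in a fixed finite dimension, nor the admissible errors when $\alpha$ equals a threshold.
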